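\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bl}{\mathrm{bl}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]

\title{\textbf{A curse of support for the detection\\ of Poissonian interactions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
\noindent\textbf{Abstract:}
We test the nullity of a reproduction function $h$ from $n$ uniform parents and their Poissonian children, mixed with orphans of unknown rate, on a circular record of length $T$. The function $h$ is nonnegative and bounded in $\L_1$ and $\L_\infty$. When its support is unrestricted and $n\gtrsim T$, we prove that the minimax separation rate over a Besov body of regularity $\delta$ is $T^{-\delta/(1+4\delta)}$, and that it is attained by a test which never looks at the parents. For $n$ proportional to $T$ and a range of interaction of order $n^\kappa$, $0\le\kappa\le1$, we then find the minimax rates over intersections of Besov and weak Besov bodies, both for all tests and for tests which ignore the parents. This determines when the rate of Sansonnet and Tuleau-Malot can be improved. For a fixed range, the rates also hold in their original model on a segment.
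\end{minipage}
\end{center}

\section{Introduction}

To decide whether one neuron acts on another, a neurobiologist usually examines the delays between the spikes of the first and those of the second. Distances between two motifs along a genome are studied in the same way. In both cases one must first decide how long a delay can be. This paper measures the statistical value of that knowledge.

We work with the Poissonian interactions model of Sansonnet \cite{San} and Sansonnet and Tuleau-Malot \cite{ST}. The \emph{parents} $U_1,\ldots,U_n$ are independent and uniform on a record of length $T$. Given the parents, the \emph{children} form a Poisson process $N_c$ with intensity
\begin{equation}\label{model}
s(x)=\mu+\sum_{i=1}^n h(x-U_i),
\end{equation}
where $\mu>0$ is the unknown rate of orphans and $h\ge0$ is the intensity of the offspring of one parent. Both processes are observed, but not the filiations. The problem is to test $\mathcal H_0$: ``$h=0$''.

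In \cite{ST}, $h$ is supported in $[-1;1]$. For $T$ proportional to $n$, Theorem 3 there bounds the separation rate of a wavelet thresholding test by $(\ln n/n)^{\gamma/(1+2\gamma)}$, over functions with Besov regularity $\delta$ and sparsity index $\gamma$ such that $2\delta>\gamma/(1+2\gamma)$. Optimality is discussed by comparison with a lower bound for a single Poisson process \cite{FLRB}. Two further points of \cite{ST} motivate our work. A larger support $[-A;A]$ is reduced to $[-1;1]$ by a change of scale, which leaves the dependence on $A$ open. And the simulations show that tests of homogeneity, applied to the children alone, have very little power. We call such tests \emph{blind}.

These two points turn out to be linked. In order to allow arbitrary delays we close the record into a circle, as for a bacterial chromosome. As in \cite{ST}, $h$ is bounded in $\L_1$ and $\L_\infty$. Our first result (Theorem \ref{t1}) is that, with no restriction on the support and any $n\gtrsim T$, the minimax rate over a Besov body is $T^{-\delta/(1+4\delta)}$ and a blind test attains it. Observing every parent exactly thus gains at most a constant factor. Next, for $n\asymp T$ and a range $A\asymp n^\kappa$, Theorems \ref{t2} and \ref{t3} give the minimax rates
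\begin{align*}
&\min\Big\{\Big(\frac An\Big)^{\frac14},\ \Big(\frac A{n^2}\Big)^{\frac{\delta}{1+4\delta}},\ \Big(\frac{\ln n}n\Big)^{\frac{\gamma}{1+2\gamma}}\Big\}&&\text{among all tests},\\
&\min\Big\{\Big(\frac An\Big)^{\frac18},\ n^{-\frac{\delta}{1+4\delta}},\ n^{-\frac{\gamma}{1+6\gamma}}\Big\}&&\text{among blind tests}.
\end{align*}
So the rate of \cite{ST} can be reached without knowing the support, whereas the rates coming from regularity deteriorate with the range. Theorem \ref{t4} transfers these two formulas to a segment: for every $\kappa$ when $A\le T/4$ and the children are observed away from the ends, and for $\kappa\le1/3$ when they are observed as in \cite{ST}.

For dependence between point processes, Dachian and Kutoyants \cite{DK} give locally optimal tests against one-sided parametric alternatives, and Tchouanti \emph{et al.} \cite{TLRT} give sufficient conditions for the power of permutation tests based on coincidences. Fromont \emph{et al.} \cite{FLRB} study minimax tests of homogeneity for a Poisson process with deterministic intensity, and our blind statistic is theirs. Cadre \emph{et al.} \cite{CMT} test Poisson against Cox processes. The closest work on long ranges is that of Hoffmann and Trabs \cite{HT}, on estimation. At large scales their optimal estimator can also ignore the parents, but it draws its information from the ends of the record, a source which is absent on a circle.

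The expression ``curse of support'' comes from Reynaud-Bouret \emph{et al.} \cite{RRT}, on density estimation, where $\L_2$-type Besov balls are not affected. For the effect of a large domain on density testing, see Chhor and Carpentier \cite{CC}. The nearest analogue of Theorem \ref{t1} is due to Ingster, Tsybakov and Verzelen \cite{ITV}: in Gaussian regression with known variance and more covariates than observations, a test which ignores the covariates is rate optimal against dense alternatives. Their design has independent rows, whereas here all the covariates are translates of one point process and the coefficients must be nonnegative. We know of no earlier lower bound for testing in (\ref{model}) with a growing range.

Our lower bounds use sparse priors of the usual kind (see \cite{Bar}, and \cite{IS} for positive signals). The likelihood ratio of the whole mixture is awkward, and we avoid it. In the manner of Lindeberg, we replace the random components of the intensity by constants one at a time. Since a child is the sum of a parent and a delay, the same lemma hides the delays when the parents are seen, and hides the parents when they are not.

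Section 2 sets up the model and the tests. Section 3 states the results, and Section 4 lists some remaining questions. All proofs are in Section 5.

\section{Description of the model and of the testing procedures}

Let $T\ge8$ be an even integer and $\T=\R/T\Z$, with Lebesgue measure. We write $|x|$ for the distance from $x$ to $0$ on $\T$, and $f_u=f(\cdot-u)$. The parents $U=(U_1,\ldots,U_n)$ are uniform on $\T$, and $\P_{\mu,h}$ is the law of $(U,N_c)$ in model (\ref{model}). A test $\Phi$ has \emph{level} $\alpha$ if $\P_{\mu,0}(\Phi=1)\le\alpha$ for every $\mu>0$. It is \emph{blind} if it is a function of $N_c$ only. Powers are computed at a fixed value $\mu=\mu_c>0$.

Fix $R_1,R_\infty>0$. For an integer $A$ with $1\le A\le T/2$, let
\[\mathcal F_A=\{h:\ 0\le h\le R_\infty,\ \|h\|_1\le R_1,\ h=0\text{ outside }[-A;A]\}.\]
The class $\mathcal F=\mathcal F_{T/2}$ carries no restriction on the support. The Haar basis of $\L_2(\T)$ is denoted by $\{\varphi_\lambda,\lambda\in\Lambda\}$. Here $\varphi_{(-1,k)}=\1_{[k;k+1[}$ and, for $j\ge0$, $\varphi_{(j,k)}=2^{j/2}\psi(2^j\cdot-k)$ with $\psi=\1_{[1/2;1[}-\1_{[0;1/2[}$. We put $\beta_\lambda=\langle h,\varphi_\lambda\rangle$.

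Our statistics only involve the children in the arc $W=[T/4;3T/4]$, so that they can also be used on a segment. Let $N$ be the number of these children. As in \cite{FLRB,ST}, we calibrate conditionally. The test associated with a statistic rejects when the statistic exceeds its $(1-\alpha)$-quantile, computed with $U$ and $N$ fixed and the $N$ children independent and uniform on $W$. This is their conditional law under $\mathcal H_0$ for every $\mu$, so each such test has level $\alpha$.

\subsection{The quadratic procedures}

Let $\mathcal G$ be a finite family of bounded functions which vanish outside $W$ and have zero integral. They may depend on $U$. Summing over ordered pairs of distinct children, set
\[V(\mathcal G)=\sum_{G\in\mathcal G}\ \sum_{X\ne X'}G(X)G(X').\]

For $0<w\le T/4$, place $B=\lfloor T/(2w)\rfloor$ consecutive bins of length $w$ in $W$. Their union $W_w$ has length $Bw\ge T/4$. Consider the space of functions which are constant on each bin, vanish outside $W_w$ and have zero integral. Let $\Pi_w$ be the orthogonal projection onto it, and take for $\mathcal G$ an orthonormal basis of it. The resulting test $\Phi^{\bl}_w$ is blind. Up to centering, it counts the pairs of children which share a bin.

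To use the parents, let $\Pi f=(f-\frac2T\int_Wf)\1_W$, which is also an orthogonal projection, and
\[G_f=\sum_{i=1}^n\Pi f_{U_i}.\]
For a finite dimensional space $S$ of bounded functions, $\Phi_S$ is the test based on $\mathcal G=(G_e)_e$, where $e$ runs through an orthonormal basis of $S$. It is a point process version of the $U$-statistic test of \cite{ITV}.

\subsection{The thresholding procedure}

The test $\Phi_{\max}$ is a variant of that of \cite{ST} which scans the whole circle. Its statistic is
\[\max\Big\{\Big|\int G_{\varphi_\lambda}\,dN_c\Big|:\ \lambda=(j,k)\in\Lambda,\ 2^j\le n/\ln n\Big\}.\]

\section{Main theoretical results}

We fix $\alpha,\beta\in]0;1[$ with $\alpha+\beta<1$, and $0<\nu_0\le\nu_1$. By ``$n$ proportional to $T$'' we mean $\nu_0\le n/T\le\nu_1$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on all the fixed parameters. They never depend on $n$, $T$, $A$, $h$, $w$ or $S$.

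\subsection{Probability of second kind error}

None of the next three conditions involves the support of $h$. In the first two, $C$ does not depend on $\alpha$.

\begin{prop}\label{p1}
Let $n\ge\nu_0T$, $0<w\le T/4$ and $h\in\mathcal F$. There is a constant $C$ such that $\P_{\mu_c,h}(\Phi^{\bl}_w=0)\le\beta$ whenever
\[\mathcal E_w(h):=\frac1w\iint_{|x-y|\le w/2}h(x)h(y)\,dx\,dy\ \ge\ \frac C{\sqrt{\alpha Tw}}.\]
\end{prop}

\begin{prop}\label{p2}
Let $n$ be proportional to $T$, let $h\in\mathcal F$, and let $h_S$ be its orthogonal projection onto $S\neq\{0\}$. There is a constant $C$ such that $\P_{\mu_c,h}(\Phi_S=0)\le\beta$ whenever
\[\|h_S\|_2^2\ge \frac Cn\sqrt{\frac{\dim S}\alpha}.\]
\end{prop}

\begin{prop}\label{p3}
Let $n$ be proportional to $T$ and large enough, and let $h\in\mathcal F$. There is a constant $C$ such that $\P_{\mu_c,h}(\Phi_{\max}=0)\le\beta$ whenever $|\beta_\lambda|\ge C\sqrt{\ln n/n}$ for some $\lambda\in\Lambda$.
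\end{prop}

\subsection{Uniform separation rates}

For $\delta,\gamma,R,R'>0$ and $p=2/(1+2\gamma)$, the Besov and weak Besov bodies are
\begin{align*}
\mathcal B^\delta_{2,\infty}(R)&=\Big\{h:\ \sum_k\beta_{(j,k)}^2\le R^22^{-2j\delta}\text{ for all }j\ge0\Big\},\\
\mathcal W^*_p(R')&=\Big\{h:\ \sup_{t>0}t^p\,\#\{\lambda\in\Lambda:|\beta_\lambda|>t\}\le R'^p\Big\}.
\end{align*}
Our alternatives are
\[\mathcal S_A=\mathcal F_A\cap\mathcal B^\delta_{2,\infty}(R)\cap\mathcal W^*_p(R').\]
We also allow $\gamma=0$, meaning that the weak Besov constraint is dropped. Unlike \cite{ST}, we count the level $j=-1$ in $\mathcal W^*_p$. For $A=1$ this adds two bounded coefficients and only affects the radius.

The uniform separation rate of a test $\Phi$ is
\[\inf\big\{\rho>0:\ \P_{\mu_c,h}(\Phi=0)\le\beta\text{ for all }h\in\mathcal S_A\text{ with }\|h\|_2>\rho\big\}.\]
We denote by $\rho(\mathcal S_A)$ its infimum over all tests of level $\alpha$, and by $\rho^{\bl}(\mathcal S_A)$ its infimum over blind tests of level $\alpha$. We begin with an unrestricted support.

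\begin{thm}\label{t1}
Let $\delta>0$ and $\gamma=0$. There are constants $c,C,T_0>0$ such that for all $T\ge T_0$ and all $n\ge\nu_0T$,
\[c\,T^{-\frac\delta{1+4\delta}}\le\rho(\mathcal S_{T/2})\le\rho^{\bl}(\mathcal S_{T/2})\le C\,T^{-\frac\delta{1+4\delta}}.\]
\end{thm}

There is no upper limit on $n$ here. The rate is improved neither by observing the parents nor by increasing their number. The next two theorems describe the passage from a bounded range to this situation.

\begin{thm}\label{t2}
Let $\delta>0$, $\gamma\ge0$ and $\kappa\in[0;1]$. Assume that $n$ is proportional to $T$ and that $A\asymp n^\kappa$, with $A\le T/2$. Then, for $n$ large enough,
\[\rho(\mathcal S_A)\asymp\min\Big\{\Big(\frac An\Big)^{\frac14},\ \Big(\frac A{n^2}\Big)^{\frac{\delta}{1+4\delta}},\ \Big(\frac{\ln n}n\Big)^{\frac{\gamma}{1+2\gamma}}\Big\}.\]
\end{thm}

\begin{thm}\label{t3}
Under the assumptions of Theorem \ref{t2}, for $n$ large enough,
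\[\rho^{\bl}(\mathcal S_A)\asymp\min\Big\{\Big(\frac An\Big)^{\frac18},\ n^{-\frac{\delta}{1+4\delta}},\ n^{-\frac{\gamma}{1+6\gamma}}\Big\}.\]
\end{thm}

By Theorem \ref{t2}, the rate $(\ln n/n)^{\gamma/(1+2\gamma)}$ of \cite{ST} is minimax, logarithm included, if and only if
\[\frac\gamma{1+2\gamma}>\max\Big\{\frac{1-\kappa}4,\ \frac{(2-\kappa)\delta}{1+4\delta}\Big\}.\]
For $\kappa=0$ this reads $\gamma>\max(1/2,2\delta)$, the zone suggested by \cite{FLRB}. For $\kappa=1$ it reads $\gamma>\delta/(1+2\delta)$, which contains the whole zone $\gamma\ge\delta$ of interest in \cite{ST}.

The two theorems also measure the value of the parents. For a bounded range and $\gamma=0$ we get $\rho^{\bl}\asymp\sqrt\rho$: a blind test needs a record of length of order $T^2$ to match what can be done with the parents in time $T$. This agrees with the simulations of \cite{ST}. At the other end, $\rho^{\bl}\asymp\rho$ if and only if $\kappa=1$ and $\gamma\le\delta/(1+2\delta)$.

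The test $\Phi_{\max}$ attains the third term of Theorem \ref{t2} without knowing $A$, $\delta$ or $\gamma$. The other two terms are attained by tests $\Phi_S$. After rounding $A$ up to a power of $2$ or to $T/2$, the spaces $S$ used in Section \ref{sup} belong to one list of $O(\ln^2n)$ spaces. By Proposition \ref{p2} and Bonferroni's inequality, a single test therefore attains all the rates of Theorem \ref{t2} within a factor $\sqrt{\ln n}$.

\subsection{Records on a segment}

Suppose now that the parents are uniform on $[0;T]$, that $A\le T/4$, and that (\ref{model}) is read on the real line.

\begin{thm}\label{t4}
\begin{itemize}
\item[(a)] If the children are observed on $[A;T-A]$, Theorems \ref{t2} and \ref{t3} hold for every $\kappa\in[0;1]$.
\item[(b)] If the children are observed on $[-A;T+A]$, Theorem \ref{t2} holds for $\kappa\le1/2$ and Theorem \ref{t3} holds for $\kappa\le1/3$.
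\end{itemize}
\end{thm}

Part (a) keeps the children whose whole range of possible parents lies in the record. It shows that the curse of support is not produced by periodicity. Part (b) with $A=1$ is the model of \cite{ST}. In (b) the parent neuron is silent outside $[0;T]$, so long margins carry information on $\mu_c$. We make no claim there for larger $\kappa$.

\section{Conclusion}

In the minimax sense and for $n$ proportional to $T$, the parents improve the rate of detection only if the interaction is known to have a short range relative to the record, or to be sparse enough. Our lower bounds use the fact that the rate of orphans is unknown, and our upper bounds use $h\ge0$. We have not determined the exact constants, the exact cost of adaptation outside the sparse zone, or the rates when $n\ll T$. Inhibitory interactions are also left open.

\section{Proofs}

We write $\nu=n/T$ and $\bar m=\mu_c+\nu R_1+R_\infty$. Note that $\bar m\lesssim\nu$ when $\nu\ge\nu_0$. Since $\E f_{U_1}$ is a constant function, $\Pi f_{U_1}$ and $\Pi_wf_{U_1}$ are centered. Young's inequality gives, for $z\in\L_2(\T)$ and $h\in\mathcal F$,
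\begin{equation}\label{young}
\E\langle z,h_{U_1}\rangle^2\le R_1^2\|z\|_2^2/T.
\end{equation}
If a kernel $k$ has zero mean in each variable, then $\sum_{i\ne i'}k(U_i,U_{i'})$ is centered and uncorrelated with every function of a single parent, and
\begin{equation}\label{deg}
\E\Big(\sum_{i\ne i'}k(U_i,U_{i'})\Big)^2\le2n^2\,\E k(U_1,U_2)^2.
\end{equation}

We say that $Z(U)$ has \emph{order} $d$ if it is a sum of bounded functions, each depending on at most $d$ parents. The following two lemmas, like all the others, are proved in Section \ref{slem}.

\begin{lem}\label{lw}
If $h\in\mathcal F$, $\mu=\mu_c$ and $Z$ has order $d\ge1$, then for all $x$
\[\E[Z^2s(x)]\le2d\,\bar m\,\E Z^2,\qquad\E[Z^2s(x)^2]\le4(d+1)^2\bar m^2\,\E Z^2.\]
\end{lem}

\begin{lem}\label{lq}
Let $\Phi$ be the test based on $V(\mathcal G)$, where each $G(x)$ has order $1$. Let $Q=\sum_G\langle G,s\rangle^2$, and let $v>0$ satisfy $\E\sum_{G,G'}\langle G,G'\rangle^2\le v^2$. There is $C_0$, depending only on $\beta$, such that for all $h\in\mathcal F$
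\[\P_{\mu_c,h}(\Phi=0)\le\beta/2+\P\big(Q<C_0\bar mv/\sqrt\alpha\big).\]
\end{lem}

\subsection{Proof of Proposition \ref{p1}}

Here $\mathcal G$ is orthonormal with $B-1$ elements, so we may take $v=\sqrt{T/w}$. Moreover $Q=\|\sum_iz_i\|_2^2$, where the $z_i=\Pi_wh_{U_i}$ are independent and centered. We have
\[\E\|z_1\|_2^2=\frac Bw\,\E\Big(\int_0^wh_{U_1}\Big)^2-\frac1{Bw}\,\E\Big(\int_{W_w}h_{U_1}\Big)^2.\]
The first expectation equals $T^{-1}\iint h(x)h(y)(w-|x-y|)_+\,dx\,dy$, which is at least $w^2\mathcal E_w(h)/(2T)$. The second is at most $R_1\E\int_{W_w}h_{U_1}\le R_1^2Bw/T$. As $Bw\ge T/4$, the assumption gives
\[\E Q\ge\frac n8\,\mathcal E_w(h)-\nu R_1^2\ge\nu\Big(\frac{Cv}{8\sqrt\alpha}-R_1^2\Big).\]
Next, $\|z_1\|_2^2\le R_1R_\infty$ and $\langle z_1,z_2\rangle=\langle z_1,h_{U_2}\rangle$. By (\ref{young}) and (\ref{deg}),
\[\var(Q)\le n\,\E\|z_1\|_2^4+2n^2\,\E\langle z_1,z_2\rangle^2\le(R_1R_\infty+2\nu R_1^2)\,\E Q\lesssim\nu\,\E Q.\]
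Recall that $v\ge1$ and $\bar m\lesssim\nu$. For $C$ large enough we thus have $\E Q/2\ge C_0\bar mv/\sqrt\alpha$ and, by Chebyshev's inequality, $\P(Q<\E Q/2)\le\beta/2$. Lemma \ref{lq} concludes.

\subsection{Proof of Proposition \ref{p2}}

Let $\|f\|_2=1$. Then $\langle G_f,s\rangle=\sum_{i,i'}\langle\Pi f_{U_i},\Pi h_{U_{i'}}\rangle$. The $n$ diagonal terms are independent and bounded by $\|h\|_2$. Their mean is
\[\frac12\langle f,h\rangle-\frac2T\,\E\Big[\int_Wf_{U_1}\int_Wh_{U_1}\Big],\]
and the last term is at most $R_1\|f\|_1/T\le R_1/\sqrt T$ in absolute value. By (\ref{young}) and (\ref{deg}), the sum of the other terms has second moment at most $2n^2R_1^2/T$. Therefore
\begin{equation}\label{lin}
\E\Big(\langle G_f,s\rangle-\frac n2\langle f,h\rangle\Big)^2\lesssim n.
\end{equation}

We split the matrix $(\langle G_e,G_{e'}\rangle)_{e,e'}$ in the same way. Each matrix $(\langle\Pi e_{U_i},\Pi e'_{U_i}\rangle)_{e,e'}$ has operator norm at most $1$, so their sum has squared Hilbert--Schmidt norm at most $n^2\dim S$. By (\ref{deg}) and Bessel's inequality, the expected squared Hilbert--Schmidt norm of the remainder is at most
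\[2n^2\sum_{e,e'}\E\langle\Pi e_{U_1},e'_{U_2}\rangle^2\le2n^2\dim S.\]
So we may take $v^2=6n^2\dim S$.

Choose $f=h_S/\|h_S\|_2$. By the Cauchy--Schwarz inequality, $Q\ge\langle G_f,s\rangle^2$. For $C$ large enough, (\ref{lin}) shows that $Q\ge n^2\|h_S\|_2^2/16\ge C_0\bar mv/\sqrt\alpha$ with probability at least $1-\beta/2$. We conclude by Lemma \ref{lq}.

\subsection{Proof of Proposition \ref{p3}}

We first bound the conditional quantile $q$. The maximum involves $K\lesssim n^2$ indices. Put $x=\ln(2K/\alpha)$. By Bernstein's inequality \cite[Proposition 2.9]{Mas}, a sum of $N$ independent centered variables, bounded by $b$ and with variance $\sigma^2$, exceeds $\sqrt{2N\sigma^2x}+bx/3$ in absolute value with probability at most $2e^{-x}$. Hence
\[q\le\max_\lambda\Big\{2\|G_{\varphi_\lambda}\|_2\sqrt{Nx/T}+\|G_{\varphi_\lambda}\|_\infty\,x/3\Big\}.\]
For every $\lambda$, $\|G_{\varphi_\lambda}\|_2^2\le\#\{(i,i'):|U_i-U_{i'}|\le1\}$. This count and $N$ both have expectation $O(n)$.

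The probability that some arc of length $\ell$ contains $k$ parents is at most $n(\nu\ell)^{k-1}/(k-1)!$. So, with probability tending to $1$, every arc of length $1$ contains at most $\ln n$ parents, and every arc of length $n^{-1/2}$ at most $3$. Separating the cases $2^j\le\sqrt n$ and $2^j>\sqrt n$, we then get
\[\|G_{\varphi_\lambda}\|_\infty\le\max\big(2n^{1/4}\ln n,\ 6\sqrt{n/\ln n}\big).\]
By Markov's inequality, $q\le C_1\sqrt{n\ln n}$ with probability at least $1-\beta/2$, for a constant $C_1$ and $n$ large.

Now suppose $|\beta_\lambda|\ge C\sqrt{\ln n/n}$ with $C>R_\infty$. Since $|\beta_\lambda|\le R_\infty2^{-j/2}$, the index $\lambda$ appears in the maximum. Given $U$, the variable $\int G_{\varphi_\lambda}dN_c$ has mean $\langle G_{\varphi_\lambda},s\rangle$ and variance $\int G_{\varphi_\lambda}^2s$. By Lemma \ref{lw}, this variance has expectation at most $2\bar mn$. With (\ref{lin}) we obtain
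\[\E\Big(\int G_{\varphi_\lambda}\,dN_c-\frac n2\beta_\lambda\Big)^2\lesssim n.\]
For $C$ large enough, the statistic therefore exceeds $C_1\sqrt{n\ln n}$ with probability at least $1-\beta/2$.

\subsection{Proof of the upper bounds in Theorems \ref{t1}, \ref{t2} and \ref{t3}}\label{sup}

It suffices to give one test for each term. Let $h\in\mathcal S_A$, and let $h^{(J)}$ be its average on the dyadic intervals of length $2^{-J}$, $J\ge0$. If $\gamma>0$, then
\begin{equation}\label{weak}
\sum_\lambda\beta_\lambda^2\1_{|\beta_\lambda|\le t}\le\int_0^t2u\,(R'/u)^p\,du\lesssim t^{\frac{4\gamma}{1+2\gamma}}.
\end{equation}
The Besov constraint, and (\ref{weak}) with $t=R_\infty2^{-J/2}$, give
\begin{equation}\label{bias}
\|h\|_2^2-\|h^{(J)}\|_2^2\lesssim2^{-2J\delta'},\qquad\delta'=\max\Big(\delta,\frac\gamma{1+2\gamma}\Big).
\end{equation}
We shall also use $\|h\|_2^2\le R_\infty\|h\|_1$.

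\emph{Blind tests.} For $w=2^{1-J}$ we have $\mathcal E_w(h)\ge\|h^{(J)}\|_2^2/2$. By Proposition \ref{p1} and (\ref{bias}), the squared rate of $\Phi^{\bl}_w$ is $O(\sqrt{2^J/T}+2^{-2J\delta'})$. The choice $2^J\asymp T^{1/(1+4\delta')}$ yields the rate $T^{-\delta'/(1+4\delta')}$. This gives the upper bound of Theorem \ref{t1} and the last two terms of Theorem \ref{t3}.

If $A\le T/16$, take $w=4A$. Then $\mathcal E_w(h)=\|h\|_1^2/(4A)$, and Proposition \ref{p1} applies once $\|h\|_1$ exceeds a constant times $(A/T)^{1/4}$. This gives the first term. If $A>T/16$, that term is of order $1$ and there is nothing to prove.

\emph{General tests.} For $S$ spanned by $\1_{[-A;A]}$, we have $\|h_S\|_2^2=\|h\|_1^2/(2A)$, and Proposition \ref{p2} gives the rate $(A/n)^{1/4}$. Next let $S$ consist of the dyadic step functions of mesh $2^{-J}$ on $[-A;A]$. The squared rate of $\Phi_S$ is $O(\sqrt{A2^J}/n+2^{-2J\delta})$, and $2^J\asymp(n^2/A)^{1/(1+4\delta)}$ gives the second term. Finally, if $\gamma>0$ and the condition of Proposition \ref{p3} fails, then (\ref{weak}) shows that $\|h\|_2^2\lesssim(\ln n/n)^{2\gamma/(1+2\gamma)}$. This gives the third term.

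\subsection{Proof of the lower bounds in Theorems \ref{t1}, \ref{t2} and \ref{t3}}\label{slow}

Let $a>0$, let $w=2^{-J}\le1$, and let $D\ge1$ be an integer. Draw $\xi_1,\ldots,\xi_D$ independently and uniformly in $\{0,w,\ldots,A-w\}$, and let $\pi$ be the law of
\[h=a\sum_{k=1}^D\1_{[\xi_k;\xi_k+w[}.\]
We set
\[r=Da^2w,\qquad M=Daw,\qquad\varepsilon=D^2w/A.\]
Always $\|h\|_1=M$. With probability at least $1-\varepsilon$ the $\xi_k$ are distinct, and then $\|h\|_2^2=r$.

\begin{lem}\label{lm}
For every $\eta>0$ there is a constant $c_0>0$ such that, if the five numbers
\begin{equation}\label{five}
a,\qquad M,\qquad\varepsilon,\qquad rw^{-2\delta},\qquad rD^{2\gamma}
\end{equation}
are at most $c_0$, then $\pi(h\in\mathcal S_A,\ \|h\|_2^2=r)\ge1-\eta$.
\end{lem}

\begin{lem}\label{ld}
Let $\mu>0$ and $\varepsilon\le1$. Let $d$ be the total variation distance between $\int\P_{\mu,h}\,d\pi(h)$ and $\P_{\mu+\nu M,0}$, and let $d^{\bl}$ be the distance between the corresponding laws of $N_c$.
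\begin{itemize}
\item[(i)] With $\theta=na^2w/\mu$, for every $y>0$,
\[d\le\frac1y+\frac12\sqrt{\varepsilon\,(\theta+\theta^2e^{y\theta})}.\]
\item[(ii)] $\displaystyle d^{\bl}\le\varepsilon+\frac{nr}\mu\sqrt{\frac wT}\;e^{r/(2\mu)}$.
\item[(iii)] In the model of Theorem \ref{t4}(b), take the null rate $\mu+nM/(T+2A)$, and suppose that $\omega:=\nu M\sqrt{A/\mu}\le1/2$. Then both bounds hold after multiplying their right hand sides by $2$ and adding $\omega$.
\end{itemize}
\end{lem}

Let $\eta=(1-\alpha-\beta)/3$. Suppose that Lemma \ref{lm} applies and that $d\le\eta$ for $\mu=\mu_c$. Every test of level $\alpha$ then satisfies $\int\P_{\mu_c,h}(\Phi=0)\,d\pi(h)\ge1-\alpha-\eta$. So it has second kind error at least $1-\alpha-2\eta>\beta$ at some $h\in\mathcal S_A$ with $\|h\|_2^2=r$. Thus $\rho(\mathcal S_A)\ge\sqrt r$. Likewise, $d^{\bl}\le\eta$ implies $\rho^{\bl}(\mathcal S_A)\ge\sqrt r$.

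In each case below we choose a dyadic $w\to0$ and real numbers $a_*>0$, $D_*\ge1$. We define $r_*,M_*,\varepsilon_*$ from them by the formulas above, and check that the starred versions of (\ref{five}) are bounded. We then take $a=ta_*$ and $D=\lceil tD_*\rceil$ for a constant $t\in]0;1[$. This gives
\begin{equation}\label{shrink}
D\le2D_*,\qquad t^3r_*\le r\le2t^2r_*,\qquad M\le2tM_*,\qquad\varepsilon\le\min(4\varepsilon_*,\ 2t^2\varepsilon_*+2w).
\end{equation}
Hence Lemma \ref{lm} applies for $t$ small and $T$ large, and $r\asymp r_*$. It remains to make the relevant distance small.

\medskip
\emph{Theorem \ref{t1}.} Here $A=T/2$. Take
\[w\asymp T^{-1/(1+4\delta)},\qquad D_*=\sqrt{T/w},\qquad a_*=1/\sqrt{Tw}.\]
Then $M_*=1$, $\varepsilon_*=2$ and $r_*=a_*\asymp w^{2\delta}\asymp T^{-2\delta/(1+4\delta)}$. We apply Lemma \ref{lm} with $R_1/2$ and $R_\infty/2$, and use the alternatives $h+R_1/(2T)$. Adding this constant increases the $\L_2$ norm and leaves the coefficients with $j\ge0$ unchanged. For large $T$, these alternatives thus lie in $\mathcal S_{T/2}$ and have squared norm at least $r$, with probability at least $1-\eta$.

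Moreover $\P_{\mu_c,h+R_1/(2T)}=\P_{\mu,h}$ with $\mu=\mu_c+\nu R_1/2$. For this $\mu$ we have $\theta=t^2\nu/\mu\le2t^2/R_1$, whatever $n$ is. Choosing $y$ large and then $t$ small in Lemma \ref{ld}(i) gives $d\le\eta$.

\medskip
\emph{Theorem \ref{t2}.} Let $r_1,r_2,r_3$ be the squares of the three terms, in the order of the statement. Since $A\asymp n^\kappa$, one of the following cases holds.
\begin{itemize}
\item $\min(r_1,r_2)\lesssim n^{-2\gamma/(1+2\gamma)}$. We then put $\ell=1$ and $r_*=\min(r_1,r_2)$.
\item $r_3\le n^{-\tau}\min(r_1,r_2)$ for some $\tau>0$ and all large $n$. We then put $\ell=\ln n$ and $r_*=r_3$.
\end{itemize}
Take
\[w\asymp\max\big(r_*^{1/(2\delta)},\ \ell/n\big),\qquad D_*=nr_*/\ell,\qquad a_*=\sqrt{\ell/(nw)}.\]
Then $w\to0$, $D_*\ge1$ and $D_*a_*^2w=r_*$. By the choice of $w$, both $a_*$ and $r_*w^{-2\delta}$ are bounded. So is $r_*D_*^{2\gamma}=r_*^{1+2\gamma}(n/\ell)^{2\gamma}$. Furthermore,
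\[\varepsilon_*\lesssim\frac{n^2r_*^2}A\max\Big(r_*^{1/(2\delta)},\frac1n\Big)=\max\Big\{\Big(\frac{r_*}{r_2}\Big)^{2+\frac1{2\delta}},\Big(\frac{r_*}{r_1}\Big)^2\Big\}.\]
This is $O(1)$ in the first case and $O(n^{-2\tau})$ in the second. In both cases,
\begin{equation}\label{M2}
M_*^2=\varepsilon_*\ell A/n\lesssim A/n.
\end{equation}
We apply Lemma \ref{ld}(i) with $\mu=\mu_c$, so that $\theta=t^2\ell/\mu_c$, and we fix $y$ large. In the first case, the square root is $O(t)$. In the second case, its square is $O(n^{-2\tau+yt^2/\mu_c}\ln^2n)$, which tends to $0$ for small $t$. So $d$ can be made arbitrarily small.

\medskip
\emph{Theorem \ref{t3}.} Let $r_*$ be the square of the claimed rate, and note that $nr_*^2\to\infty$. Take
\[w\asymp1/(nr_*^2),\qquad D_*=\max(1,r_*/w),\qquad a_*=\min\big(1,\sqrt{r_*/w}\big).\]
Again $D_*a_*^2w=r_*$. The three terms defining $r_*$ show respectively that
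\[\varepsilon_*\lesssim\max(w,nr_*^4/A),\qquad r_*w^{-2\delta}\asymp r_*^{1+4\delta}n^{2\delta},\qquad r_*D_*^{2\gamma}\lesssim\max(r_*,r_*^{1+6\gamma}n^{2\gamma})\]
are bounded. As $r_*w\asymp1/(nr_*)\lesssim n^{-1/2}$, we also have
\begin{equation}\label{M3}
M_*=\max(r_*,\sqrt{r_*w})\lesssim(A/n)^{1/4}.
\end{equation}
Lemma \ref{ld}(ii) with $\mu=\mu_c$ and (\ref{shrink}) give $d^{\bl}\lesssim t^2+w$, which can be made arbitrarily small.

\subsection{Proof of Theorem \ref{t4}}

Identify $[0;T[$ with $\T$. For $h\in\mathcal F_A$, the intensities on the line and on the circle agree almost everywhere on $[A;T-A]$. This interval contains $W$, so our tests have the same behavior in all three models, and the upper bounds follow. In case (a) the observation is a function of the circular one, so the lower bounds follow too.

In case (b) we repeat Section \ref{slow} with Lemma \ref{ld}(iii). For Theorem \ref{t2}, (\ref{M2}) gives $\omega\lesssim tA/\sqrt n$. For Theorem \ref{t3}, (\ref{M3}) gives $\omega\lesssim t(A^3/n)^{1/4}$. Under the stated restrictions on $\kappa$, both are $O(t)$.

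\subsection{Proof of the lemmas}\label{slem}

\subsubsection{Proof of Lemma \ref{lw}}

Let $\E_i$ denote integration in $U_i$ alone. From $Z^2\le2(\E_iZ)^2+2(Z-\E_iZ)^2$ we get
\[\E[Z^2h(x-U_i)]\le\frac{2R_1}T\,\E Z^2+2R_\infty\,\E(Z-\E_iZ)^2.\]
In the orthogonal Hoeffding decomposition $Z=\sum_IZ_I$ (see \cite{ES}), only sets $I$ of at most $d$ parents occur. Hence
\[\sum_i\E(Z-\E_iZ)^2=\sum_I|I|\,\E Z_I^2\le d\,\E Z^2.\]
Summing over $i$ proves the first inequality. Now $Z'=Zs(x)$ has order $d+1$, so
\[\E Z'^2=\E[ZZ's(x)]\le\big(\E[Z^2s(x)]\,\E[Z'^2s(x)]\big)^{1/2}\le2(d+1)\bar m\,(\E Z^2\,\E Z'^2)^{1/2}.\]
This proves the second.

\subsubsection{Proof of Lemma \ref{lq}}

Let $H(x,y)=\sum_GG(x)G(y)$. Then $V=\sum_{X\ne X'}H(X,X')$ and $\E\iint H^2\le v^2$. For $N$ independent uniform points of $W$, $V$ has second moment $2N(N-1)(2/T)^2\iint H^2$. Its conditional quantile thus satisfies
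\[q\le\frac{2N}T\Big(\frac2\alpha\iint H^2\Big)^{1/2},\qquad\text{where }\E\Big[\frac{2N}T\Big]\le\bar m.\]

Under $\P_{\mu_c,h}$, the multivariate Mecke equation (see \cite{LP}) gives $\E(V|U)=Q$ and
\[\var(V|U)=2\sigma^2+4\int\Big(\int H(x,y)s(y)\,dy\Big)^2s(x)\,dx,\qquad\sigma^2=\iint H(x,y)^2s(x)s(y)\,dx\,dy.\]
Here $\sigma$ is the Hilbert--Schmidt norm of the matrix $(\int GG's)_{G,G'}$. The second term of the variance is four times the quadratic form of this matrix at the vector $(\langle G,s\rangle)_G$. So $\var(V|U)\le2\sigma^2+4\sigma Q$. Since $H(x,y)$ has order $2$ and $2s(x)s(y)\le s(x)^2+s(y)^2$, Lemma \ref{lw} gives $\E\sigma^2\le36\bar m^2v^2$.

Put $u=\bar mv/\sqrt\alpha$. By Markov's inequality there is $C_1$, depending only on $\beta$, such that $\max(q,\sigma)\le C_1u$ with probability at least $1-\beta/4$. The event $\{\sigma\le C_1u,\ Q\ge C_0u\}$ depends only on $U$, and on it
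\[\P(V\le Q/2\,|\,U)\le8(C_1/C_0)^2+16C_1/C_0.\]
We choose $C_0\ge2C_1$ so that this is at most $\beta/4$. Outside the excluded events, $V>Q/2\ge q$ and the test rejects.

\subsubsection{Proof of Lemma \ref{lm}}

Let $\Omega$ be the event that the $\xi_k$ are distinct. On $\Omega$ we have $\|h\|_\infty=a$, $\|h\|_1=M$ and $\|h\|_2^2=r$. The coefficients with $j\ge J$ vanish, and each level $j<J$ has energy at most $r\le c_02^{-2J\delta}$. So $h\in\mathcal F_A\cap\mathcal B^\delta_{2,\infty}(R)$ on $\Omega$ when $c_0$ is small. This settles the case $\gamma=0$.

Let $\gamma>0$. At a level $0\le j<J$, each of the $D$ bumps has exactly one nonzero coefficient, of modulus $aw2^{j/2}$. Their coefficient vectors are independent and centered, so $\E\sum_k\beta_{(j,k)}^2=r2^{j-J}$. Every level, including $j=-1$, has at most $D$ nonzero coefficients. As $p<2$, the inequalities of H\"older and Jensen give
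\[\E\Big[\1_\Omega\sum_\lambda|\beta_\lambda|^p\Big]\le D^{1-p/2}r^{p/2}\Big(1+\sum_{j=0}^{J-1}2^{(j-J)p/2}\Big)\lesssim(rD^{2\gamma})^{p/2}.\]
The condition $\sum_\lambda|\beta_\lambda|^p\le R'^p$ implies $h\in\mathcal W^*_p(R')$, so Markov's inequality concludes.

\subsubsection{Proof of Lemma \ref{ld}}

We start with the replacement argument announced in the introduction.

\begin{lem}\label{ls}
Let $g_1,\ldots,g_K$ be i.i.d.\ nonnegative, uniformly bounded random functions on a circle or segment of length $L$, with a deterministic integral $I$. Let $Y=\langle g,g'\rangle-I^2/L$, where $g,g'$ are independent copies of $g_1$. Then the total variation distance between the Cox process with intensity $\mu+\sum_kg_k$ and the Poisson process with rate $\mu+KI/L$ is at most
\[\frac K2\big(\E e^{Y/\mu}-1\big)^{1/2}.\]
\end{lem}

\begin{proof}
Put $\bar g=I/L$, so that $Y=\langle g-\bar g,g'-\bar g\rangle$. Let $P_k$ be the law of the Cox process with intensity $\mu+g_1+\cdots+g_k+(K-k)\bar g$. Consider a Cox process with intensity $\mu+g_k$ and a Poisson process with rate $\mu+\bar g$, and let $d_1$ be the distance between their laws. We obtain $P_k$ and $P_{k-1}$ by superposing the same independent process on each of them. Hence $\dtv(P_k,P_{k-1})\le d_1$, and $\dtv(P_K,P_0)\le Kd_1$.

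For fixed $g$, the likelihood ratio of intensity $\mu+g$ to intensity $\mu+\bar g$ is $L_g=\prod_X\frac{\mu+g(X)}{\mu+\bar g}$. Under the latter intensity, $L_gL_{g'}$ has expectation $e^{Y/(\mu+\bar g)}$. The chi-square bound therefore gives $4d_1^2\le\E e^{Y/(\mu+\bar g)}-1$. Finally, $\E Y=\|\E g-\bar g\|_2^2\ge0$, so the convex function $u\mapsto\E e^{uY}$ is nondecreasing on $[0;\infty[$.
\end{proof}

Let $\Delta(x)=(1-|x|/w)_+$. Then $0\le\Delta\le1$ and $\int\Delta=w$, and the translates of $\Delta$ by the multiples of $w$ sum to $1$. We shall use
\begin{equation}\label{exp}
e^z\le1+z+\tfrac12z^2e^{z_0}\qquad\text{for }z\le z_0\text{ and }z_0\ge0.
\end{equation}

\emph{(i) Hiding the delays.} The parents have the same law under both hypotheses, so we condition on them. We apply Lemma \ref{ls} with $K=D$ and $g_k=a\sum_i\1_{[0;w[}(\cdot-U_i-\xi_k)$, so that $I=naw$. With $\xi,\xi'$ two independent delays,
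\[\frac Y\mu=\theta\Big(\1_{\xi=\xi'}-\frac wT\Big)+\frac\theta n\sum_{i\ne i'}\Big(\Delta(U_i-U_{i'}+\xi-\xi')-\frac wT\Big).\]
Given $\xi,\xi'$, the kernel in the last sum has zero mean in each variable and second moment at most $w/T$. Using (\ref{deg}), $\P(\xi=\xi')=w/A$ and $A\le T/2$, we obtain
\begin{equation}\label{mom}
\E[Y/\mu]\le\frac{\theta w}A,\qquad\E[(Y/\mu)^2]\le\theta^2\Big(\frac wA+\frac{2w}T\Big)\le\frac{2\theta^2w}A.
\end{equation}
By translation invariance, $Y_0=\|g_1-I/T\|_2^2$ depends only on $U$. It satisfies $Y\le Y_0$ and $\E Y_0\le\mu\theta$. So the event $\{Y_0\le y\mu\theta\}$ has probability at least $1-1/y$, and on it (\ref{exp}) gives
\[\E[e^{Y/\mu}\,|\,U]-1\le\E[Y/\mu\,|\,U]+\tfrac12e^{y\theta}\,\E[(Y/\mu)^2\,|\,U].\]
Both terms on the right are nonnegative for every $U$. We bound the conditional distance by Lemma \ref{ls} on this event, and by $1$ elsewhere. Jensen's inequality and (\ref{mom}) yield
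\[d\le\frac1y+\frac D2\Big(\frac wA\,(\theta+\theta^2e^{y\theta})\Big)^{1/2},\]
which is (i).

\emph{(ii) Hiding the parents.} This time we condition on $h$, and apply Lemma \ref{ls} with $K=n$, $g_i=h_{U_i}$ and $I=M$. Then $Y$ has the law of $\Gamma(U_1)-M^2/T$, where
\[\Gamma(x)=\langle h_x,h\rangle=a^2w\Big(D\Delta(x)+\sum_{k\ne k'}\Delta(x+\xi_k-\xi_{k'})\Big).\]
Thus $\E(Y|h)=0$ and $\E(Y^2|h)\le\|\Gamma\|_2^2/T$. When the $\xi_k$ are distinct, $Y\le r$. By (\ref{exp}) and Jensen's inequality,
\[d^{\bl}\le\varepsilon+\frac n2\Big(\frac{e^{r/\mu}\,\E\|\Gamma\|_2^2}{2\mu^2T}\Big)^{1/2}.\]
Expand the square of the sum over $k\ne k'$. At most $2D^2$ products involve the same unordered pair twice, and each has integral at most $w$. In every other product, some delay occurs in one factor only. Averaging over that delay bounds the factor by $w/A$, so the expected integral is at most $w^2/A$. Therefore
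\[\E\|\Gamma\|_2^2\le2a^4w^2\Big(3D^2w+\frac{D^4w^2}A\Big)=2r^2w(3+\varepsilon)\le8r^2w,\]
which proves (ii).

\emph{(iii) The segment.} We apply Lemma \ref{ls} in the same two ways with $L=T+2A$, and call $\tilde Y$ the resulting variable. Wrapping two nonnegative functions around $\T$ can only increase their scalar product. Hence $\tilde Y/\mu\le Y/\mu+b$, where $Y$ is the variable of the circular model and $b=2AI^2/(\mu T^2)$. In both applications $KI=nM$, so $K^2b=2\omega^2\le1$. Then $e^b\le3$ and $e^b-1\le2b$. With the same conditioning as before, it follows that
\[\frac K2\big(\E e^{\tilde Y/\mu}-1\big)^{1/2}\le\sqrt3\;\frac K2\big(\E e^{Y/\mu}-1\big)^{1/2}+\omega.\]
The estimates of $Y$ in (i) and (ii) now give (iii).

\end{document}
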